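# ON THE EXACT RISK OF SHRINKAGE M-ESTIMATORS OF LOCATION

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* asymmetric errors; exact dominance; James–Stein rule; M-estimation; minimax rules; multivariate location model; unknown dispersion matrix.

## ABSTRACT

For $p\ge3$ location parameters under quadratic loss, shrinkage M-estimators are known to improve on the classical M-estimator in the limit along local alternatives. Here dominance is obtained in exact risk and on the whole parameter space. The scores are odd, monotone and constant in the tails. The unknown error distribution obeys mild smoothness, nondegeneracy and tail conditions, and it need not be symmetric.

From any minimax rule for a normal mean that depends continuously on the covariance matrix, we construct one sequence of estimators whose local limiting risk is the risk of that rule. Once the sample size exceeds a threshold depending on the error distribution, these estimators have smaller risk than the M-estimator at every parameter value. For centrally symmetric errors an explicit positive-part rule suffices, with a threshold that is uniform over classes of distributions. Under marginal symmetry alone, that rule can fail.

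## 1. INTRODUCTION

The inequality of Stein (1956) and James and Stein (1961) for a normal mean is exact, and it holds at every parameter value. So does its extension to an unknown covariance matrix [Berger et al. (1977)]. Outside the normal model, exact results usually require a known error distribution [Brown (1966)], sign-invariance together with information on moments [Xu (1997)], elliptical symmetry [Fourdrinier, Strawderman and Wells (2003)], or bounds on quantities such as a Stein kernel [Fathi et al. (2022)]. Inadmissibility of robust estimators is discussed by Jurečková and Klebanov (1997) and Jurečková and Sen (2006).

For nonlinear estimators in an unknown distribution, the theory is mainly asymptotic. Sen (1984), Sen and Saleh (1985) and Saleh and Sen (1984) proved dominance along local alternatives for U-statistics, R-estimators and M-estimators, respectively. Hansen (2016) gave a general local theory for parametric models. Cheng, Liao and Shi (2019) went beyond local alternatives: for averaging GMM estimators, the largest difference of *truncated* risks has upper limit zero. Statements of these kinds allow the shrinkage estimator to be the worse one, somewhere, at every sample size. Our aim is to exclude this possibility for M-estimators while keeping the whole asymptotic gain.

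Let $X_i=\theta+e_i$, $i=1,\dots,n$, where $\theta\in\mathbb R^p$, $p\ge3$, and the $e_i$ are independent with an unknown distribution $F$. For a given positive definite (p.d.) matrix $Q$, put $\|x\|^2=x'Qx$. We write $|\cdot|$ for the Euclidean and operator norms. The risk of an estimator $\delta_n$ is

$$\rho_n(\delta_n;\theta)=nE\|\delta_n-\theta\|^2. \tag{1.1}$$

The coordinatewise M-estimator $\hat\theta_n$ has constant risk $\rho_n(\hat\theta_n)$. For $F$ with symmetric marginals, Saleh and Sen (1984) proposed an estimator $\hat\theta_n^S$ involving a truncation constant $\varepsilon$. Their main result, numbered (3.31) there, is that for each fixed $\lambda$,

$$\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\rho_n(\hat\theta^S_n;n^{-1/2}\lambda)/\rho_n(\hat\theta_n)\le1, \tag{1.2}$$

with strict inequality at $\lambda=0$. We shall see that the maximum risk of $\hat\theta_n^S$ is nevertheless infinite for every large $n$.

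We construct estimators $\delta_n$, not depending on $F$, such that

$$\sup_{\theta\in\mathbb R^p}\rho_n(\delta_n;\theta)<\rho_n(\hat\theta_n)\qquad\text{for all }n\ge n_0(F). \tag{1.3}$$

This holds for every $F$ satisfying (2.2)–(2.4) below. These conditions cover all the distributions of Saleh and Sen, require no symmetry, and allow any nonsingular asymptotic dispersion matrix. The local limiting risk of $\delta_n$ can be prescribed to be that of any minimax rule for the normal mean that is continuous in the covariance matrix. In particular, it can be made strictly smaller, at every $\lambda$, than the limiting risk in (1.2). We know of no earlier result that combines (1.3) with such a limit.

Section 2 defines the estimators. Section 3 treats first an explicit rule for centrally symmetric errors (Theorem 1) and then the general case (Theorem 2, the main result). Section 4 discusses the scope and limitations of the results.

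## 2. THE PROPOSED ESTIMATORS

Each score $\psi_j$, $1\le j\le p$, is nondecreasing, odd, and equal to a positive constant for all large arguments. Rescaling does not affect the M-estimator, so we take this constant to be 1 and put $a_j=\inf\{x:\psi_j(x)=1\}$. Huber's (1964) score and the sign function are examples. With $M_{nj}(t)=\sum_i\psi_j(X_{ij}-t)$, let

$$t_j^-=\sup\{t:M_{nj}(t)>0\},\quad t_j^+=\inf\{t:M_{nj}(t)<0\},\quad \hat\theta_{nj}=(t_j^-+t_j^+)/2. \tag{2.1}$$

Write $\mu_j(t)=E\psi_j(e_{1j}+t)$ and $\Sigma=(\sigma_{jj'})=(E\psi_j(e_{1j})\psi_{j'}(e_{1j'}))$. For an integer $K\ge1$, let $\mathcal F_K$ consist of those $F$ for which there are $\gamma_j\in[1/K,K]$ such that, for every $j$,

$$|\mu_j(t)-\gamma_jt|\le K|t|^{1+1/K}\qquad(|t|\le1), \tag{2.2}$$

$$|\mu_j(t)+\mu_j(-t)|\le Kt^2\qquad(|t|\le1), \tag{2.3}$$

$$\Sigma\ge K^{-1}I,\qquad P(|e_{1j}|>x)\le Kx^{-1/K}\quad(x\ge1). \tag{2.4}$$

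These classes increase with $K$, and $\mathcal F$ denotes their union. Condition (2.2) includes $\mu_j(0)=0$, which identifies $\theta$. With $\Gamma=\mathrm{Diag}(\gamma_j)$, the matrix $\nu=\nu(F)=\Gamma^{-1}\Sigma\Gamma^{-1}$ has its eigenvalues in $[K^{-3},pK^2]$.

If the $j$th marginal has a bounded continuous density $f_j$, then $\mu_j'(t)=\int f_j(y-t)\,d\psi_j(y)$. Finite Fisher information makes $f_j$ bounded and $f_j'$ square integrable, so that $f_j$ is Hölder continuous of order $1/2$. Symmetry makes the left side of (2.3) vanish. Hence $\mathcal F$ contains the distributions of Saleh and Sen (1984), which have symmetric marginals with finite Fisher information, nonsingular $\Gamma$ and $\Sigma$, and a moment of some positive order. For an asymmetric marginal with $\mu_j(0)=0$ and $\gamma_j>0$, a Lipschitz density is enough for (2.2) and (2.3).

The function $\Lambda(s)=\int_{a_1-s}^{a_1}\{1-\psi_1(x)\}dx$ is positive for $s>0$. We may therefore choose $s=s_n\to0$ with $s\ge n^{-1/4}$ and $\Lambda(s)\ge1/n$. Put

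$$b=s^{1/4},\qquad r=1/\log(1/b),\qquad \eta=\exp(-ns^{3/2}). \tag{2.5}$$

We suppose $n$ so large that $b\le1/2$. With the residuals $R_{ij}=X_{ij}-\hat\theta_{nj}$, define

$$\hat\gamma_j=\max\Big\{b,\ \frac{M_{nj}(\hat\theta_{nj}-b)-M_{nj}(\hat\theta_{nj}+b)}{2nb}\Big\},\qquad S=\Big(n^{-1}\sum_i\psi_j(R_{ij})\psi_{j'}(R_{ij'})\Big)+bI, \tag{2.6}$$

and $\hat\nu=\hat\Gamma^{-1}S\hat\Gamma^{-1}$, where $\hat\Gamma=\mathrm{Diag}(\hat\gamma_j)$. The eigenvalues of $\hat\nu$ lie in $[b^3,(p+1)b^{-2}]$. The matrix is unchanged when the sample is translated or replaced by its negative.

For $V$ p.d. and $\xi\sim N_p(0,V)$, the excess risk of the rule $x+g(x)$ in the normal model is

$$D(g;\lambda,V)=E\|\xi+g(\lambda+\xi)\|^2-\mathrm{Tr}(QV). \tag{2.7}$$

We call a Borel function $g(x,V)$ a *minimax family* if $D(g(\cdot,V);\lambda,V)\le0$ for all $\lambda$ and $V$, and $V\mapsto g(\cdot,V)$ is continuous into $L^1_{\rm loc}(\mathbb R^p)$.

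For example, let $d(V)$ be the least eigenvalue of $QV$, let $w=x'V^{-1}x$, and let $0<c<2(p-2)$. Put

$$g^0(x,V)=-c\,d(V)w^{-1}Q^{-1}V^{-1}x,\qquad g^+(x,V)=-\min\{I,\ c\,d(V)w^{-1}Q^{-1}V^{-1}\}\,x. \tag{2.8}$$

The minimum is applied to the eigenvalues, and both functions are 0 at $x=0$. By (3.10) below, both are minimax families. The limiting risk of $\hat\theta_n^S$ in (1.2) is $\mathrm{Tr}(Q\nu)+D(g^0(\cdot,\nu);\lambda,\nu)$. With $Y=n^{1/2}\hat\theta_n$, our first estimator is

$$\delta_n^+=\hat\theta_n+n^{-1/2}g^+(Y,\hat\nu). \tag{2.9}$$

The second estimator starts from an arbitrary minimax family $g$ and an integer $m\ge2$. It has three components.

The first component acts near the origin. Let $\mathcal V_m$ be the set of p.d. matrices with eigenvalues in $[(2m^3)^{-1},2pm^2]$, and let $\bar g_m(x,V)$ be the average of $g(x+y,V)$ over $|y|\le1/m$. Put

$$G_m(x,V)=(1-m^{-1})\chi_m^2(x)\,\bar g_m(x,V)\,1\{V\in\mathcal V_m\},\qquad \chi_m(x)=\max\{0,1-\zeta_m\log(1+|x|)\}. \tag{2.10}$$

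The constant $\zeta_m\in(0,1/m]$ is fixed at (3.14). Logarithmic cutoffs of this kind are familiar from admissibility proofs [Brown and Hwang (1982)].

The second component is a James–Stein term based on a coarse choice of dispersion matrix. Let $A_1,A_2,\dots$ list the p.d. matrices with rational entries. The compact sets $\mathcal C_k=\{V:\frac56A_k\le V\le A_k\}$ cover all p.d. matrices. Put

$$u_k(x)=-\frac{d(A_k)Q^{-1}A_k^{-1}x}{2\max\{1,x'A_k^{-1}x\}},\qquad \hat k=\min\{k:\mathrm{dist}(\hat\nu,\mathcal C_k)\le r\}. \tag{2.11}$$

Selecting the first acceptable member of a list of closed sets is an idea of Cover (1973) and Dembo and Peres (1994).

The third component is a small translation-invariant correction. Let $(j_l,\varphi_l)$, $l\ge1$, list all pairs consisting of a coordinate and one of the functions $\pm\sin(tx)/(1+t^2)$, $\pm\cos(tx)/(1+t^2)$, with $t$ rational. These functions and their first two derivatives are bounded by 1. For $(j,\varphi)=(j_l,\varphi_l)$, put

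$$J_l=\gamma_jE\{\psi_j(e_{1j})\varphi(e_{1j})\}-\sigma_{jj}E\varphi'(e_{1j}),\qquad W_l=n^{-1}\sum_i\varphi(R_{ij}). \tag{2.12}$$

Let $\hat J_l$ be obtained from $J_l$ by substituting $\hat\gamma_j$, $S_{jj}$ and averages over the residuals. Let $\hat l$ be the least $l\le n$ with $\hat J_l>r$, if there is one.

Further, let $\tilde t^-,\tilde t^+,\tilde\theta$ be the quantities (2.1) for the first coordinate, computed from $X_3,\dots,X_n$ only. Let $h$ be the indicator of the event

$$\tilde t^+-\tilde t^-\le s,\qquad X_{11}-\tilde\theta\in(a_1+s,a_1+2s),\qquad \tilde\theta-X_{21}\in(a_1+1,a_1+2). \tag{2.13}$$

With $\iota_j$ the $j$th unit vector, define

$$H=\begin{cases}-n^{-1/2}\,m^{W_{\hat l}-4}\,Q^{-1}\iota_{j_{\hat l}},&\text{if }\hat l\text{ exists},\\ -\eta\,h\,Q^{-1}\iota_1,&\text{otherwise}.\end{cases} \tag{2.14}$$

The second estimator is

$$\delta_n^g=\hat\theta_n+n^{-1/2}U,\qquad U=(1-m^{-1}-m^{-7})\,G_m(Y,\hat\nu)+m^{-7}u_{\hat k}(Y)+m^{-1}H. \tag{2.15}$$

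Here $m=m_n\to\infty$ is a sequence, fixed after (3.15), that depends only on the scores, $Q$ and $g$. For the finitely many $n$ at which these definitions do not apply, both estimators are taken to be $\hat\theta_n$.

## 3. EXACT RISK DOMINANCE RESULTS

Write $\lambda=n^{1/2}\theta$ and $Z=n^{1/2}(\hat\theta_n-\theta)$, so that $Y=\lambda+Z$. For any square integrable statistic $U$,

$$\rho_n(\hat\theta_n+n^{-1/2}U;\theta)-\rho_n(\hat\theta_n)=D_n(U):=E\{2Z'QU+\|U\|^2\}, \tag{3.1}$$

and $D_n$ is convex. The joint law of $Z,\hat\nu,\hat k,H$ does not involve $\theta$, so we set $\theta=0$ when studying it.

Throughout, $n$ is sufficiently large. The letter $C$ denotes positive constants that may change from line to line and never depend on $n$ or $\theta$. We begin with three facts, each uniform in $F\in\mathcal F_K$. The first is standard [cf. Jurečková and Sen (1982)], but we need it in this uniform version.

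**(i) Moments and linearization.** If $t_j^+>t$, then $M_{nj}(t)\ge0$, and similarly for $t_j^-$. By (2.2) and monotonicity, $|\mu_j(\pm t)|\ge\min(t,1)/C$ for $t>0$. Hoeffding's (1963) inequality gives

$$P\{\max(|t_j^-|,|t_j^+|)>t\}\le2\exp\{-n\min(t,1)^2/C\}. \tag{3.2}$$

Moreover, $M_{nj}(t)\ge0$ forces at least half of the $e_{ij}$ to be $\ge t-a_j$. For $t\ge C$, this has probability at most $2^nP(e_{1j}\ge t-a_j)^{n/2}\le t^{-n/(4K)}$. The lower tail is treated alike. Thus every moment of $|Z|$ is bounded for large $n$.

For fixed $x$, the variable $n^{-1/2}\{M_{nj}(n^{-1/2}x)-M_{nj}(0)\}$ has mean $-\gamma_jx+o(1)$ and variance at most $2|\mu_j(-n^{-1/2}x)|=o(1)$. By monotonicity it equals $-\gamma_jx+o_P(1)$ uniformly on bounded sets of $x$. Since $M_{nj}$ is nonnegative to the left of $\hat\theta_{nj}$ and nonpositive to the right,

$$Z_j=\gamma_j^{-1}n^{-1/2}\sum_i\psi_j(e_{ij})+o_P(1). \tag{3.3}$$

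Hence $Z$ converges to $N_p(0,\nu^*)$, in law and in moments, along any sequence in $\mathcal F_K$ for which $\nu\to\nu^*$.

**(ii) Bias.** We use the nonuniform Berry–Esseen bound [Petrov (1975), Ch. V]. It states that the distribution function of a standardized sum of $n$ i.i.d. variables differs from $\Phi(y)$ by at most an absolute constant times $n^{-1/2}(1+|y|)^{-3}$ times the standardized third absolute moment.

Let $\sigma^2(t)=\mathrm{Var}\,\psi_j(e_{1j}-t)=\sigma_{jj}+O(|t|)$. For $0<t\le t_0$, with $t_0$ a small constant, put $y_\pm=n^{1/2}|\mu_j(\mp t)|/\sigma(\pm t)$. By (2.2) and (2.3), $y_\pm\ge n^{1/2}t/C$ and $|y_+-y_-|\le Cn^{1/2}t^2$. We have

$$P(M_{nj}(t)>0)\le P(\hat\theta_{nj}\ge t),\qquad P(\hat\theta_{nj}>t)\le P(M_{nj}(t)\ge0),$$

and likewise for the lower tail. So for almost all such $t$, $P(\pm\hat\theta_{nj}>t)=\Phi(-y_\pm)+O(n^{-1/2}(1+y_\pm)^{-3})$. Therefore

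$$|P(\hat\theta_{nj}>t)-P(\hat\theta_{nj}<-t)|\le Cn^{1/2}t^2e^{-nt^2/C}+Cn^{-1/2}(1+n^{1/2}t)^{-3}.$$

The integral of the right side is $O(1/n)$. By (i), the range $t>t_0$ contributes an exponentially small amount. Hence

$$|EZ|\le Cn^{-1/2}. \tag{3.4}$$

If the marginals are symmetric, then $EZ=0$.

**(iii) Concentration.** Let $\tau=b^2$. Let $\mathcal E$ be the event that all $|\hat\theta_{nj}|\le\tau$ and that the sample average of each of the following variables is within $\tau$ of its mean:

- $\psi_j(e_{ij}-t)$, for $t=\pm\tau$ and $t=\pm b\pm\tau$;
- $\psi_j(e_{ij})\psi_{j'}(e_{ij'})$;
- $\psi_j(e_{ij})\varphi_l(e_{ij})$ and $\varphi_l'(e_{ij})$, for $l\le n$.

Since $n\tau^2=ns\ge n^{3/4}$, Hoeffding's inequality and (3.2) give $P(\mathcal E^c)\le e^{-ns/C}$.

On $\mathcal E$, monotonicity and (2.2) give $|\hat\gamma_j-\gamma_j|\le Cb^{1/K}$ and

$$n^{-1}\sum_i|\psi_j(R_{ij})-\psi_j(e_{ij})|\le n^{-1}\{M_{nj}(-\tau)-M_{nj}(\tau)\}\le C\tau.$$

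Consequently,

$$|\hat\nu-\nu|+\max_{l\le n}|\hat J_l-J_l|\le Cb^{1/K}=o(r)\qquad\text{on }\mathcal E. \tag{3.5}$$

Since $|\hat\nu|+|\hat\nu^{-1}|$ is always bounded by a power of $n$, all its moments are bounded. We write $\pi_n$ for any bound of the form $e^{-ns/C}$.

*The estimator of Saleh and Sen.* Let $\tilde S=S-bI$ and $\mathcal L_n=n^{-1}M_n(0)'\tilde S^-M_n(0)$. On $\{\mathcal L_n\ge\varepsilon\}$, their estimator is

$$\hat\theta_n^S=\{I-c\,d(\tilde\nu)\mathcal L_n^{-1}Q^{-1}\tilde\nu^{-1}\}\hat\theta_n,$$

where $\tilde\nu$ is a consistent translation-invariant estimator of $\nu$. Fix $n>\varepsilon$ so large that $\tilde S$ and $\tilde\nu$ are p.d. with positive probability, and fix errors for which they are.

Let $\theta=t\mathbf 1$, where $\mathbf 1=(1,\dots,1)'$ and $t\to\infty$. Eventually $M_n(0)=n\mathbf 1$, and so $\mathcal L_n=n\mathbf 1'\tilde S^{-1}\mathbf 1\ge n$. Then $\hat\theta_n^S-\hat\theta_n$ is a fixed nonsingular matrix times $\hat\theta_n$, and it diverges. By Fatou's lemma,

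$$\sup_\theta\rho_n(\hat\theta_n^S;\theta)=\infty. \tag{3.6}$$

*An approximation on the whole parameter space.* The gain from shrinkage is of order $|\lambda|^{-2}$ for large $\lambda$, so the error of the normal approximation must be measured on that scale. As in Stein (1956) and Brown (1966), we expand about the true parameter.

Let $B(V)=C_0(|V|+|V^{-1}|)^{C_0}$ for some $C_0\ge1$. Let $v(x,V)$ be a Borel function with the following properties:

- $|v(x,V)|\le B(V)$;
- $v$ is continuous at $(x,V)$ whenever $V$ is in the closure of $\nu(\mathcal F_K)$;
- $v=v_\infty$ for $|x|\ge B(V)$, where $v_\infty$ is positively homogeneous of degree $-1$ in $x$;
- $v_\infty$ and $\nabla_xv_\infty$ are jointly continuous for $x\ne0$, and are bounded by $B(V)$ on $|x|=1$.

Put $\beta_n(\lambda)=2E\{Z'Qv(\lambda,\hat\nu)\}$. We claim that

$$\sup_{F\in\mathcal F_K}\sup_\lambda\,(1+|\lambda|^2)\,\big|D_n(v(Y,\hat\nu))-\beta_n(\lambda)-D(v(\cdot,\nu);\lambda,\nu)\big|\to0. \tag{3.7}$$

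The expression under the suprema equals $|E\,\Xi(Z,\hat\nu,\lambda)-E\,\Xi(\xi,\nu,\lambda)|$, where $\xi\sim N_p(0,\nu)$ and

$$\Xi(z,V,\lambda)=(1+|\lambda|^2)\big[2z'Q\{v(\lambda+z,V)-v(\lambda,V)\}+\|v(\lambda+z,V)\|^2\big].$$

If $|\lambda|\ge2\max(B,|z|)$, then $|v|\le2B/|\lambda|$ and $|\nabla v|\le4B/|\lambda|^2$ on the segment from $\lambda$ to $\lambda+z$. Otherwise we use $|v|\le B$. In both cases,

$$|\Xi(z,V,\lambda)|\le C\{B(V)+|z|\}^4. \tag{3.8}$$

By (i) and (iii), both integrands are therefore uniformly integrable.

It suffices to consider sequences $(F_n,\lambda_n)$ along which $\nu\to\nu^*$ and either $\lambda_n\to\lambda^*$, or $|\lambda_n|\to\infty$ with $\lambda_n/|\lambda_n|\to\omega$. Suppose $(z_n,V_n)\to(z,\nu^*)$. Then $\Xi(z_n,V_n,\lambda_n)$ tends to $\Xi(z,\nu^*,\lambda^*)$ in the first case, and to

$$2z'Q\nabla v_\infty(\omega,\nu^*)z+\|v_\infty(\omega,\nu^*)\|^2$$

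in the second. By the extended continuous mapping theorem, the two expectations have the same limit. This proves (3.7). The same argument shows that $\beta_n\to0$ uniformly over $\mathcal F_K$ and bounded sets of $\lambda$.

*The positive-part estimator.* Stein's (1981) identity states that

$$E\{\xi'q(\lambda+\xi)\}=E\,\mathrm{Tr}\{V\nabla q(\lambda+\xi)\} \tag{3.9}$$

for weakly differentiable $q$ with $E|\nabla q(\lambda+\xi)|<\infty$. For $q=Qg^0$ the trace is $-c\,d(V)(p-2)/w$. Also $\|g^0\|^2\le c^2d(V)/w$. With Jensen's inequality, these give the second inequality in

$$D(g^+(\cdot,V);\lambda,V)<D(g^0(\cdot,V);\lambda,V)\le-\frac{c(2p-4-c)\,d(V)}{p+\lambda'V^{-1}\lambda}. \tag{3.10}$$

The first inequality is the classical positive-part argument. Choose coordinates in which $V=I$ and $Q$ is diagonal. The rule $x+g^0$ multiplies $x_j$ by a function $\phi_j$ of $|x|$, and $x+g^+$ replaces $\phi_j$ by its positive part. The saving in the $j$th mean squared error is $E[1\{\phi_j<0\}(\phi_j^2x_j^2-2\phi_j\lambda_jx_j)]$. It is positive because $\lambda_jx_j$ has nonnegative conditional mean given $|x_1|,\dots,|x_p|$.

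Since $\|g^+\|\le\min(1,c/w)\|x\|$, and $g^+=g^0$ for $w\ge c$, (3.7) applies to $v=g^+$ with $v_\infty=g^0$. Suppose $F$ is *centrally symmetric*, meaning that $e_1$ and $-e_1$ have the same law. Then so do $(Z,\hat\nu)$ and $(-Z,\hat\nu)$, and $\beta_n\equiv0$. Dividing the error in (3.7) by the gain in (3.10), we obtain the following.

**Theorem 1.** *Let $p\ge3$, $0<c<2(p-2)$ and $K\ge1$, with scores as in Section 2. Uniformly in $\theta\in\mathbb R^p$ and in centrally symmetric $F\in\mathcal F_K$,*

$$\frac{\rho_n(\delta_n^+;\theta)-\rho_n(\hat\theta_n)}{D(g^+(\cdot,\nu);n^{1/2}\theta,\nu)}\to1. \tag{3.11}$$

*In particular, there is an $n_0$ such that $\rho_n(\delta_n^+;\theta)<\rho_n(\hat\theta_n)$ for all $n\ge n_0$, all $\theta$ and all such $F$.*

*Failure under marginal symmetry.* Take $p=3$, sign scores and $Q=\mathrm{Diag}(1,2,2)$. Let $F$ have density $1+\frac12\mathrm{sign}(x_1x_2x_3)$ with respect to $N_3(0,I)$. The coordinates are pairwise independent standard normal variables, and $\nu=\gamma^{-2}I$ with $\gamma^2=2/\pi$. Let $\omega=-3^{-1/2}\mathbf 1$ and $q(V)=Qg^0(\omega,V)$. For fixed $n$ and $\lambda=t\omega$, dominated convergence gives

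$$\lim_{t\to\infty}t\,D_n(g^+(Y,\hat\nu))=2E\{Z'q(\hat\nu)\}. \tag{3.12}$$

The multivariate empirical distribution function has uniform error $O(n^{-1/2})$ in every moment, and the empirical process is asymptotically equicontinuous [van der Vaart and Wellner (1996), Part 2]. Put $V_n=(1+b)\{b/\mu_1(b)\}^2I$. Then (2.6), (i) and (iii) show that $\hat\nu-V_n=O(n^{-1/2}b^{-1})$ in every moment. Also, for $k\ne l$, the variable $n^{1/2}S_{kl}$ has bounded moments and equals $n^{-1/2}\sum_i\mathrm{sign}(e_{ik}e_{il})+o_P(1)$.

The least eigenvalue of $Q\nu$ is simple, so $q$ is smooth near $\nu$. Linearizing $q$ at $V_n$ changes $E\{Z'q(\hat\nu)\}$ by $O(n^{-1}b^{-2})=o(n^{-1/2})$. By reflection, $EZ=0$, and $E(Z_j\hat\nu_{kl})=0$ unless $j,k,l$ are distinct.

For distinct indices, (3.3) gives $n^{1/2}E(Z_j\hat\nu_{kl})\to\gamma^{-3}/2$. The derivative of $q_j$ at $V_n$ with respect to $V_{kl}=V_{lk}$ is then $-2c\,\omega_1\omega_2\omega_3$. Thus

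$$n^{1/2}E\{Z'q(\hat\nu)\}\to-3c\gamma^{-3}\omega_1\omega_2\omega_3>0.$$

By (3.12), for every large $n$ the estimator $\delta_n^+$ is worse than $\hat\theta_n$ at some $\theta$. We therefore turn to $\delta_n^g$ and examine its three components.

*The component $G_m$.* Minimaxity gives $E\|g(\lambda+\xi,V)\|^2\le4\,\mathrm{Tr}(QV)$. Hence

$$\sup_{V\in\mathcal V_m}\sup_\lambda\int_{|x-\lambda|\le1}\|g(x,V)\|^2dx<\infty. \tag{3.13}$$

It follows that $\|\bar g_m\|$ is bounded on $\mathbb R^p\times\mathcal V_m$, say by $B_m$. The function $\bar g_m$ is jointly continuous, by the continuity assumed of $g$. By Jensen's inequality, $D(\bar g_m;\lambda,V)$ is at most the average of $D(g;\lambda+y,V)$ over $|y|\le1/m$, and so it is nonpositive.

Fix $V\in\mathcal V_m$ and write

$$\alpha=\chi_m(\lambda+\xi),\quad \Delta=\alpha-\chi_m(\lambda),\quad y=\|\bar g_m(\lambda+\xi,V)\|,\quad L=2\|\xi\|+B_m.$$

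The variable $T=2\xi'Q\bar g_m(\lambda+\xi,V)+y^2$ satisfies $ET\le0$ and $|T|\le yL\le L^2$. Since $\alpha^4\le\alpha^2$ and $\alpha^2=\chi_m^2(\lambda)+2\alpha\Delta-\Delta^2$,

$$\frac{D(G_m;\lambda,V)}{1-m^{-1}}\le E\Big\{\alpha^2T-\frac{\alpha^2y^2}m\Big\}\le E\Big\{2\alpha|\Delta|yL+\Delta^2L^2-\frac{\alpha^2y^2}m\Big\}\le(m+1)E(\Delta^2L^2).$$

Also $|\Delta|\le\zeta_m|\xi|(1+|\xi|)/(1+|\lambda|)$, because $1+|\lambda|\le(1+|\lambda+\xi|)(1+|\xi|)$. We may therefore fix $\zeta_m\in(0,1/m]$ so small that

$$D(G_m(\cdot,V);\lambda,V)\le m^{-8}/(1+|\lambda|^2)\qquad(V\in\mathcal V_m,\ \lambda\in\mathbb R^p). \tag{3.14}$$

For fixed $m$, apply (3.7) with $K=m$, $v=G_m$ and $v_\infty=0$. Here $\beta_n$ vanishes outside a bounded set and tends to zero uniformly on it. So there is an $n_m$ such that, for $n\ge n_m$, $F\in\mathcal F_m$ and all $\lambda$,

$$|D_n(G_m(Y,\hat\nu))-D(G_m(\cdot,\nu);\lambda,\nu)|\le m^{-8}/(1+|\lambda|^2). \tag{3.15}$$

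Take the $n_m$ increasing, with $n_m\ge e^m$, and define $m_n=\max\{m:n_m\le n\}$. From now on $m=m_n$, so that $m\to\infty$ and $m\le\log n$. For $F\in\mathcal F_K$, as soon as $m\ge K$,

$$D_n(G_m(Y,\hat\nu))\le2m^{-8}/(1+|\lambda|^2). \tag{3.16}$$

*The component $u_{\hat k}$.* Fix $F\in\mathcal F$. Constants may now depend on $F$. Let $k$ be the least index with $\nu\in\mathcal C_k$. The earlier sets lie at a positive distance from $\nu$, so (3.5) shows that $\hat k=k$ on $\mathcal E$.

Write $w=x'A_k^{-1}x$ and $d=d(A_k)$. We have $\mathrm{Tr}(\nu A_k^{-1})\ge5p/6\ge5/2$ and $x'A_k^{-1}\nu A_k^{-1}x\le w$. Differentiating separately on $w<1$ and $w>1$ gives

$$\mathrm{Tr}\{\nu\nabla(Qu_k)\}\le-\frac d{4\max(1,w)},\qquad\text{while}\qquad \|u_k\|^2\le\frac d{4\max(1,w)}.$$

By (3.9) and Jensen's inequality, $D(u_k;\lambda,\nu)\le-3\kappa/(1+|\lambda|^2)$ for some $\kappa>0$.

Apply (3.7) to $v=u_k$. This function does not involve $\hat\nu$, so

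$$|\beta_n(\lambda)|\le C|EZ|(1+|\lambda|^2)^{-1/2}\le\kappa/(1+|\lambda|^2)+C|EZ|^2.$$

Finally, $|A_{\hat k}|\le\frac65(|\hat\nu|+r)$ for every sample. Hence, with $C$ depending only on $Q$,

$$\sup_x\|u_{\hat k}(x)\|^2\le C(1+|\hat\nu|). \tag{3.17}$$

By the Cauchy–Schwarz inequality on $\mathcal E^c$, replacing $k$ by $\hat k$ changes $D_n$ by at most $\pi_n$. Thus, for all $\lambda$,

$$D_n(u_{\hat k}(Y))\le-\kappa/(1+|\lambda|^2)+C|EZ|^2+\pi_n. \tag{3.18}$$

*The component $H$.* The last two terms of (3.18) do not decay in $\lambda$, and the purpose of $H$ is to offset them. We show that there are numbers $\vartheta_n>0$ with

$$D_n(H)\le-\vartheta_n,\qquad m^{-6}(|EZ|^2+\pi_n)=o(\vartheta_n). \tag{3.19}$$

Since $H$ is bounded, replacing it on $\mathcal E^c$ by another bounded statistic changes $D_n(H)$ by at most $\pi_n$.

**Case 1: some $J_l$ is positive.** Let $l$ be the least such index. By (3.5), $\hat l=l$ on $\mathcal E$. Write $(j,\varphi)=(j_l,\varphi_l)$, $W=W_l$ and $\bar\varphi=E\varphi(e_{1j})$. Taylor's formula gives

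$$n^{1/2}(W-\bar\varphi)=n^{-1/2}\sum_i\{\varphi(e_{ij})-\bar\varphi\}-Z_jE\varphi'(e_{1j})+o_P(1).$$

The left side has bounded moments, because $|\varphi'|\le1$. By (3.3), $n^{1/2}E\{Z_j(W-\bar\varphi)\}\to J_l/\gamma_j^2$. Expanding $m^W$ about $\bar\varphi$, and using $|W|,|\bar\varphi|\le1$, we obtain

$$n^{1/2}E(Z_jm^W)=m^{\bar\varphi}\big[n^{1/2}EZ_j+\{J_l\gamma_j^{-2}+o(1)\}\log m\big]+O(n^{-1/2}m\log^2m).$$

The bracket tends to infinity by (3.4). Since $m\le\log n$, the whole expression is eventually at least $1/m$. Therefore

$$D_n(H)\le-2m^{-5}n^{-1}+Cm^{-6}n^{-1}+\pi_n\le-m^{-5}n^{-1}.$$

In view of (3.4), (3.19) holds with $\vartheta_n=m^{-5}n^{-1}$.

**Case 2: no $J_l$ is positive.** The list is closed under a change of sign, so every $J_l$ is zero. By continuity in $t$, we have $\gamma_jE(\psi_j\varphi)=\sigma_{jj}E\varphi'$ for $\varphi(x)=e^{itx}$, all real $t$ and all $j$.

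By uniqueness of Fourier transforms, the $j$th marginal law $P_j$ has distributional derivative $-(\gamma_j/\sigma_{jj})\psi_jP_j$. This is a finite measure, so $P_j$ has a density $f_j$. The density satisfies $f_j'=-(\gamma_j/\sigma_{jj})\psi_jf_j$, and hence

$$f_j(x)=f_j(0)\exp\Big\{-\frac{\gamma_j}{\sigma_{jj}}\int_0^x\psi_j(t)\,dt\Big\}. \tag{3.20}$$

All marginals are thus symmetric, and $EZ=0$. By (3.5), $H=-\eta hQ^{-1}\iota_1$ on $\mathcal E$. We need a lower bound for $E(Z_1h)$, and we drop the subscript 1 from $f$, $\psi$ and $a$.

On the event (2.13), the first two observations contribute $+1$ and $-1$ to $M_{n1}(t)$ for all $|t-\tilde\theta|\le s$. This interval contains $[\tilde t^-,\tilde t^+]$ in its interior, so $\hat\theta_{n1}=\tilde\theta$.

Now integrate out these two observations. The joint law of $(\tilde\theta,\tilde t^+-\tilde t^-)$ is unchanged when $\tilde\theta$ changes sign, and $f$ is even. Hence

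$$E(Z_1h)=n^{1/2}\int_{a+s}^{a+2s}\!\int_{a+1}^{a+2}E\big[\tilde\theta\,\Omega(x,y,\tilde\theta)\,1\{\tilde\theta>0,\ \tilde t^+-\tilde t^-\le s\}\big]\,dy\,dx, \tag{3.21}$$

where, by (3.20),

$$\begin{aligned}\Omega(x,y,z)&=f(x+z)f(y-z)-f(x-z)f(y+z)\\&=f(x+z)f(y-z)\Big[1-\exp\Big\{-\frac{\gamma_1}{\sigma_{11}}\int_{-z}^z\{\psi(y+t)-\psi(x+t)\}\,dt\Big\}\Big].\end{aligned}$$

Since $y>x$, we have $\Omega\ge0$ for all $z>0$.

If $3s\le z\le1$, then $\psi(y+t)=1$ throughout the inner integral, and $[x-z,x+z]$ contains $[a-s,a]$. That integral is then at least $\Lambda(s)\ge1/n$. Since $f$ is bounded away from zero on compact sets, $\Omega\ge1/(Cn)$. Thus

$$E(Z_1h)\ge C^{-1}n^{-1/2}s^2P(\mathcal A),\qquad \mathcal A=\{3s\le\tilde\theta\le1,\ \tilde t^+-\tilde t^-\le s\}.$$

When the first coordinates of the observations are shifted by $3s$, the probability of $\mathcal A$ is at least $1/3$, by symmetry and (3.2). The likelihood ratio $f(x-3s)/f(x)$ has mean 1 and equals $1+O(s)$ uniformly in $x$. Its second moment is therefore $1+O(s^2)$. The Cauchy–Schwarz inequality gives $1/9\le P(\mathcal A)(1+Cs^2)^{n}$. As $ns^2\ge n^{1/2}$, we conclude that

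$$E(Z_1h)\ge e^{-Cns^2}. \tag{3.22}$$

Because $s\to0$, (2.5) gives $\eta=o(e^{-Cns^2})$ and $\pi_n=o(\eta^2)$. Hence

$$D_n(H)\le-2\eta e^{-Cns^2}+C\eta^2+\pi_n\le-\eta^2,$$

and (3.19) holds with $\vartheta_n=\eta^2$.

*The combined estimator.* By convexity, (3.16), (3.18) and (3.19), the statistic $U$ of (2.15) satisfies

$$D_n(U)\le\frac{2m^{-8}-\kappa m^{-7}}{1+|\lambda|^2}+m^{-7}(C|EZ|^2+\pi_n)-\frac{\vartheta_n}m\le-\frac{\vartheta_n}{2m}. \tag{3.23}$$

This holds for all $\lambda$ as soon as $n\ge n_0(F)$.

Next, $Z$, $u_{\hat k}(Y)$ and $H$ are bounded in $L^2$, uniformly over $\mathcal F_K$ and $\lambda$; for $u_{\hat k}$ use (3.17). By (3.16), the same is true of $G_m(Y,\hat\nu)$. Thus $U-G_m(Y,\hat\nu)=O(1/m)$ in $L^2$. By (3.15),

$$D_n(U)=D(G_m(\cdot,\nu);\lambda,\nu)+O(1/m), \tag{3.24}$$

uniformly over $\mathcal F_K$ and $\lambda$. By (3.14), the right side is at most $C/m$.

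Finally, for fixed $\nu$, $G_m(\cdot,\nu)\to g(\cdot,\nu)$ in $L^2_{\rm loc}$. By Jensen's inequality and (3.13) at this $\nu$, the integrals of $\|G_m(\cdot,\nu)\|^2$ over unit balls are bounded uniformly in $m$ and in the centre. The convergence therefore holds in $L^2(N_p(\lambda,\nu))$, uniformly on bounded sets of $\lambda$. Together with (3.23) and (3.24), this proves our main result.

**Theorem 2.** *Let $p\ge3$, let the scores be as in Section 2, and let $g$ be any minimax family. The estimators $\delta_n^g$ of (2.15), which do not depend on $F$, have the following properties.*

*(a) For every $F\in\mathcal F$ there is an $n_0(F)$ such that*

$$\sup_{\theta\in\mathbb R^p}\rho_n(\delta_n^g;\theta)<\rho_n(\hat\theta_n)<\infty\qquad\text{for all }n\ge n_0(F).$$

*(b) For every $F\in\mathcal F$, uniformly on bounded sets of $\lambda$,*

$$\rho_n(\delta_n^g;n^{-1/2}\lambda)\to\mathrm{Tr}(Q\nu)+D(g(\cdot,\nu);\lambda,\nu).$$

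*(c) For every $K$,*

$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_K}\ \sup_{\theta\in\mathbb R^p}\{\rho_n(\delta_n^g;\theta)-\rho_n(\hat\theta_n)\}\le0.$$

## 4. SOME GENERAL REMARKS

With $g=g^0$, Theorem 2 attains the limiting risk of Saleh and Sen (1984) without a second limit in $\varepsilon$ and without symmetry, and it adds the exact inequality (1.3). With $g=g^+$, (3.10) shows that the limiting risk is strictly smaller at every $\lambda$. Bayes and other admissible minimax rules may be used as well, provided they vary continuously with $V$. The hypothesis of minimaxity cannot be weakened, since (a) and (b) together force $D(g(\cdot,\nu);\lambda,\nu)\le0$ at every $\nu=\nu(F)$.

The two theorems deal in different ways with the term $\beta_n$ in (3.7). For fixed $n$ this term can be of order $|\lambda|^{-1}$, and it then outweighs the James–Stein gain far from the origin. Central symmetry removes it. In general it has two sources: the bias of $\hat\theta_n$, and the dependence between $\hat\theta_n$ and $\hat\nu$. The selection rule (2.11) makes the second exponentially small, and $H$ pays for what remains.

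In Case 1, $H$ is a correction of the kind used in second-order admissibility [Ghosh and Sinha (1981)]. In Case 2, $\hat\theta_{nj}$ is the marginal maximum likelihood estimator, and the gain comes from a pair of observations whose scores cancel. The analysis of $H$ does not use $p\ge3$, but the gain it yields tends to zero. All of the limiting gain in (b) comes from shrinkage.

The results have some limitations. We give no numerical values for the sample size thresholds. The threshold in Theorem 1 is uniform over the centrally symmetric members of $\mathcal F_K$. The one in Theorem 2(a) depends on $F$, and the uniform risk bound we obtain without central symmetry is the asymptotic one in (c). The sequence $m_n$ is defined through (3.15) and may grow very slowly. Theorem 2 thus establishes what can be attained, while $\delta_n^+$ is the simpler estimator to use when central symmetry is credible.
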